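# Personalization Preserves Benign Overfitting in Federated Learning If and Only If Meta Learning Is Unnecessary

Claude

*Autonomous unpublished manuscript*

***Abstract*—Meta learning based personalized federated learning trains a base model for its performance after local adaptation. Existing theory suggests that an overparameterized base model can fit its data exactly and still be asymptotically optimal, under a spectral condition like that of ordinary regression. We show that this fails on the federations for which meta learning is useful. For Gaussian linear clients, we give a necessary and sufficient condition for benign overfitting of the minimum norm base model. If conventional federated learning overfits benignly, then personalized federated learning does so if and only if meta learning has no asymptotic advantage over fine-tuning the conventional solution. When there is an advantage, at most one adaptation step size is benign. The cause is that interpolating the nested objective is statistically equivalent to interpolating an ordinary objective with explicitly deformed client covariances. We prove this equivalence without dimension dependence and for every implicit bias. Inverting the deformation gives a training rule that restores benign overfitting.**

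***Index Terms*—federated learning, personalization, meta learning, benign overfitting, implicit bias**

## I. Introduction

A federation can prepare a model for local fine-tuning in two ways. Conventional federated learning (FL) fits one model to all clients and ignores the fine-tuning that follows. Personalized FL based on model agnostic meta learning (MAML) places the fine-tuning inside the training objective [2], [3]. The second approach costs more, and its justification is that its population optimum is a better starting point.

Large base models can drive either training loss to zero. Chen and Chen [1] asked whether this harms personalized FL. For linear regression, they proposed a sufficient condition for benign overfitting in terms of the effective ranks of the population MAML Hessian. They also argued that personalization makes harmful overfitting more likely. Their argument compares upper bounds, so it leaves the following question open:

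> If a federation overfits benignly without personalization, when does it still do so with personalization?

We show that it does so exactly when the two training objectives have asymptotically the same optimum.

### A. Related works

a) **Personalized FL and meta learning:** The closest works are [1] and its extension [4], which bound the excess risk of minimum norm MAML from above. In [4], the client parameters are independent of the features. The analyses of minimum norm MAML in [5], [6] focus on isotropic features. In these settings, MAML and conventional FL have the same population optimum, so the effect studied here is absent. MAML trained by SGD is analyzed in [7]. Collins et al. [8] relate the advantage of MAML to differences among task Hessians, and Cheng et al. [9] study a model in which fine-tuning matches meta learning.

b) **Benign overfitting:** Single level regression is well understood for the Euclidean norm [10], [11], and bounds are available for general norms [12]. Risk formulas for pooled heterogeneous sources appear in [13], [14]. Shamir [15] showed that the minimum norm interpolator weights samples by the inverse energy of their high dimensional features. He also observed that one interpolator cannot be consistent for two problems that have the same zero loss set but different optima. We use both ideas. The bias found here has another source: it comes from the nested objective and persists when all those energies are equal.

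### B. Our contributions

- **C1)** We characterize benign overfitting of the minimum norm base model for one-step, multi-step and implicit MAML. Personalization preserves benign overfitting if and only if the gain from meta learning vanishes (Theorem 1). In particular, the condition of [1] is necessary but not sufficient.
- **C2)** We show that the interpolating sets of personalized FL are statistically equivalent to those of conventional FL with deformed covariances (Theorem 2). The client covariances need not commute or be comparable.
- **C3)** We extend the obstruction to every implicit bias, convex or not (Theorem 3), and remove it by changing the adaptation rule used in training (Corollary 1).

## II. Preliminaries: meta learning based personalized FL

There are $M$ clients. Client $m$ holds a training set $(X_m^t,y_m^t)$ and a validation set $(X_m^v,y_m^v)$, each with $N$ samples in $\mathbb R^d$. Put $n=MN$ and $\hat Q_m=X_m^{t\top}X_m^t/N$.

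We call a real function *analytic* if it agrees near $[0,1]$ with a holomorphic function. An analytic $s$ is *increasing* if $s(0)=0$ and $s'>0$ on $[0,1]$. An *adaptation rule* is a continuous $f:[0,\infty)\to\mathbb R$ that is either zero, or increasing with $f(1)<1$. With $h(q)=f(q)/q$, client $m$ adapts a base model $\theta$ to

$$\theta_m^{\rm ad}(\theta)=\theta-\tfrac1N\,h(\hat Q_m)X_m^{t\top}(X_m^t\theta-y_m^t).\tag{1}$$

The main cases are:

- conventional FL, with $f=0$;
- one-step MAML as in [1], with $f(q)=\alpha q$ and $0<\alpha<1$;
- $j$-step MAML, with $f(q)=1-(1-\alpha q)^j$;
- implicit MAML [16], with $f(q)=q/(q+\gamma)$ and $\gamma>0$.

Training minimizes $\sum_m\|X_m^v\theta_m^{\rm ad}(\theta)-y_m^v\|^2$. With $L_m=X_m^vh(\hat Q_m)X_m^{t\top}/N$, the loss of client $m$ vanishes on

$$\mathcal S_m=\{\theta:\ X_m^v\theta-y_m^v=L_m(X_m^t\theta-y_m^t)\}.$$

Equivalently, $\mathcal S_m=\{\theta:X_m^\circ\theta=y_m^\circ\}$, where

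$$(X_m^\circ,y_m^\circ)=(I+L_mL_m^\top)^{-1/2}\big(X_m^v-L_mX_m^t,\ y_m^v-L_my_m^t\big).\tag{2}$$

A *selection rule* is a measurable, possibly randomized map from $(\mathcal S_1,\dots,\mathcal S_M)$ to $\mathbb R^d$. Minimizing any regularizer over $\bigcap_m\mathcal S_m$ is an example. Another is federated averaging with local gradient descent run to convergence, for any number of rounds and with random client sampling, because each local solve is a projection onto $\mathcal S_m$.

## III. Main Results: when overfitting is benign

### A. Model and assumptions

We write $\mathbb E_m$ for the average over the $M$ clients and $\mu_1(\cdot)\ge\mu_2(\cdot)\ge\cdots$ for eigenvalues. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Let $Q_m$ be the feature covariance of client $m$, and put

$$\bar Q=\mathbb E_mQ_m,\qquad \lambda_i=\mu_i(\bar Q),\qquad \rho_m=\sum_{i>n}\mu_i(Q_m),\qquad \rho=\sum_{i>n}\lambda_i .$$

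**Assumption.**

1. *All samples are independent. On client $m$, $x\sim\mathcal N(0,Q_m)$ and $y=\theta_m^\top x+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.*
2. *We have $d>2n$, $0\prec Q_m\preceq I$ and $\operatorname{tr}Q_m\le\tau$, where $\tau\ge1$.*
3. *We have $Q_m\preceq\beta\bar Q$ and $\rho_m\ge\rho/\beta$ for all $m$.*
4. *Limits are taken along a sequence of federations with $N\to\infty$ and $\log M=o(N)$. The quantities $\sigma,\tau,\beta$ and the adaptation rule are fixed.*

Assumption 3 bounds the heterogeneity. Its first part is automatic if each covariance is shared by at least a fraction $1/\beta$ of the clients, and in particular if $M$ is bounded. Theorems 2 and 3 use only Assumptions 1–2.

A *weight* is an analytic function $w$ that is positive on $[0,1]$ and has $w(0)=1$. Define

$$\theta[w]=\arg\min_\theta\ \mathbb E_m\|\theta-\theta_m\|^2_{Q_mw(Q_m)},$$

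$$\bar\theta[w]=\arg\min_\theta\ \mathbb E_m\big[\rho_m^{-1}\|\theta-\theta_m\|^2_{Q_mw(Q_m)}\big]+\|\theta\|^2/n .$$

Constants $c,C>0$ depend only on the scalar functions involved, and also on $\sigma,\tau,\beta$ when Assumptions 3–4 are in force. The symbol $\asymp$ denotes equality up to such constants.

Following [1], the test error of a base model is

$$\mathcal R(\theta)=\mathbb E_m\|\theta-\theta_m\|^2_{W_m},\qquad W_m=Q_m(I-f(Q_m))^2.$$

For one-step MAML, adapting on $N$ fresh samples adds a constant to $\mathcal R$ and adds $\alpha^2(Q_m^3+\operatorname{tr}(Q_m^2)Q_m)/N$ to $W_m$. This relative change of order $\tau/N$ affects none of our limits. The optimum is $\theta_0^*=\theta[(1-f)^2]$. With $W=\mathbb E_mW_m$, the excess risk is

$$\mathcal E(\theta)=\mathcal R(\theta)-\mathcal R(\theta_0^*)=\|\theta-\theta_0^*\|_W^2\asymp\|\theta-\theta_0^*\|^2_{\bar Q}.$$

**Definition 1** (Benign overfitting)**.** *The minimum norm solution $\hat\theta_0$ is the point of $\bigcap_m\mathcal S_m$ closest to the origin. The rule $f$ is benign if $\mathcal E(\hat\theta_0)\to0$ in probability for every sequence of client parameters with $\max_m\|\theta_m\|\le1$.*

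The weight that governs interpolation turns out to be

$$\psi=\frac{(1-f)^2}{1+f^2}.\tag{3}$$

Taking suprema over $\mathbb E_m\|\theta_m\|^2\le1$, define

$$\mathcal G=\sup\mathcal E(\theta[1]),\qquad \mathcal B=\sup\mathcal E(\theta[\psi]).$$

Since $\theta[1]$ is the population solution of conventional FL, $\mathcal G$ is the largest *gain of meta learning* over fine-tuning that solution. We call $\mathcal B$ the *interpolation bias*. Both are controlled by the heterogeneity index

$$\mathbb H=\max_{\|\theta\|_{\bar Q}=1}\mathbb E_m\|Q_m(Q_m-A)\theta\|^2,\qquad A=\bar Q^{-1}\mathbb E_m[Q_m^2].$$

This index does not depend on $f$, and it vanishes when the covariances coincide.

**Proposition 1** (Gain and bias)**.** *Under Assumption 2, every rule $f\ne0$ satisfies $\mathcal G\asymp\mathbb H$ and $c\,\mathcal G^2\le\mathcal B\le C\mathcal G$.*

### B. Main results

Let $r_k=\sum_{i>k}\lambda_i/\lambda_{k+1}$, and consider the spectral condition

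$$r_k/n\to\infty\quad\text{for some sequence }k=o(n).\tag{4}$$

This restates the condition of [1], [10], which requires $k^*=o(n)$ and $R_{k^*}/n\to\infty$. There $k^*=\min\{k:r_k\ge bn\}$ for a constant $b$, and $R_k=(\sum_{i>k}\lambda_i)^2/\sum_{i>k}\lambda_i^2$. One direction follows from $1/R_{k^*}\le k/(bn)^2+1/r_k$. The other follows from $r_{k^*+j}\ge\sqrt{jR_{k^*}}-j$ with $j=\lceil n^{3/2}R_{k^*}^{-1/2}\rceil$. Using $W$ in place of $\bar Q$, as in [1], changes each $r_k$ by a bounded factor.

**Theorem 1** (Characterization of benign overfitting)**.** *Suppose Assumptions 1–4 hold and $\max_m\|\theta_m\|\le1$.*

*(a) Suppose conventional FL is benign. Then, for every rule $f$, we have $\|\hat\theta_0-\theta[\psi]\|_{\bar Q}\to0$ in probability, and*

$$f\text{ is benign}\iff\mathcal G\to0 .$$

*(b) For one-step MAML, the set of benign step sizes $\alpha\in[0,1)$ is empty, a single point, or all of $[0,1)$. In the last case, $\mathcal G\to0$ for every rule.*

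*(c) In general, $f$ is benign if and only if (4) holds and*

$$\sup_{\max_m\|\theta_m\|\le1}\big\|\bar\theta[1]-\theta[1+f^2]\big\|_{\bar Q}\to0.\tag{5}$$

Thus personalization leaves the spectral condition unchanged, but it moves the limit of the estimator away from the optimum.

The denominator in (3) has a simple interpretation. The base model can cancel a validation residual by memorizing the validation points. It can also memorize the training points, whose residuals are passed on by adaptation with factor $f(q)$ in a direction of variance $q$. Using both routes divides the cost of that residual by $1+f(q)^2$. The next theorem shows that this effect belongs to the sets $\mathcal S_m$ and does not depend on the Euclidean norm.

Define the *deformed federation* by keeping $\theta_m$ and $\sigma$ and replacing $Q_m$ with

$$\tilde Q_m=Q_m\psi(Q_m)=W_m\big(I+f(Q_m)^2\big)^{-1}.$$

Let $P$ be the joint law of the datasets (2). Let $\tilde P$ be the law of $N$ independent samples from each deformed client. Running a selection rule under $P$ is personalized FL. Running it under $\tilde P$ is conventional FL on the deformed federation.

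**Theorem 2** (Statistical equivalence)**.** *Under Assumptions 1–2, there are $c,C>0$ depending only on $f$ such that every event $E$ satisfies*

$$P(E)\le e^{C\tau^2M}\tilde P(E)^c+Me^{C\tau^2-cN}.\tag{6}$$

*The same inequality holds with $P$ and $\tilde P$ exchanged.*

For bounded $M,\tau$ and $N\to\infty$, the two laws are mutually contiguous in the sense of Le Cam. Every selection rule then has the same deterministic limits in probability under both, whether or not overfitting is benign. Under Assumption 4, any statement that fails with $\tilde P$-probability $O(e^{-c'n})$ holds with $P$-probability tending to one.

**Theorem 3** (Every implicit bias)**.** *Under Assumptions 1–2, there are client parameters with $\mathbb E_m\|\theta_m\|^2\le1$ such that the output $\hat\theta$ of every selection rule satisfies*

$$P\big(\mathcal E(\hat\theta)\le\mathcal B/4\big)\le e^{C\tau^2M}\tilde P\big(\tilde{\mathcal E}(\hat\theta)\ge\mathcal B/8\big)^c+Me^{C\tau^2-cN},$$

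*where $\tilde{\mathcal E}$ is the excess risk of conventional FL on the deformed federation.*

By Proposition 1, a selection rule that reliably solves the conventional problem therefore has excess risk at least $c\,\mathcal G^2$ on the personalized one. The remedy is to change the sets $\mathcal S_m$.

**Corollary 1** (Restoring benign overfitting)**.** *Suppose Assumptions 1–4 hold and conventional FL is benign. Given a rule $f$, put*

$$f^\sharp=\frac{u}{1+\sqrt{1-u^2}},\qquad u=\max\{2f-f^2,-1\}.$$

*Train the minimum norm solution with $f^\sharp$ and deploy it with $f$. Then its excess risk tends to zero in probability whenever $\max_m\|\theta_m\|\le1$.*

The correction is local and needs no knowledge of the $Q_m$.

**Example 1** (The spectral condition is not sufficient)**.** Let $M=N$ be even, $d=n^2$, and $Q_m=\operatorname{diag}(q_m,I_{d-1}/d)$. Half of the clients have $(q_m,\theta_m)=(1/4,e_1)$, and the others have $(1,-e_1)$. Then $r_1=d-1$, so (4) holds. In (5), only the first coordinate contributes in the limit, and all $\rho_m$ are equal. Hence conventional FL is benign.

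Now use one-step MAML with $\alpha=4/7$. Both types have $(W_m)_{11}=9/49$, so $\theta_0^*=0$. Their deformed variances are $9/50$ and $9/65$, so $\theta[\psi]=\frac3{23}e_1$. Theorem 1(a) gives

$$\mathcal E(\hat\theta_0)\to\frac9{49}\Big(\frac3{23}\Big)^2>0 .$$

If the types are drawn independently with equal probabilities, conditioning on them gives the same limit. The bounds in Lemmas 1–4 of [1] sum to $o(1)$ here, so they cannot all hold under the assumptions stated there.

**Example 2** (All three cases occur)**.** Multiply the last $d-1$ variances of client $m$ in Example 1 by $(1+\alpha_0^2q_m^2)^{-1}$, where $\alpha_0\in[0,1)$. Then (5) holds at $\alpha=\alpha_0$. Since $\mathbb H\not\to0$, no other step size is benign. If instead all $Q_m$ coincide, the left side of (5) is at most $\sqrt{\tau/n}$. Every step size is then benign if (4) holds, and none is benign otherwise.

### C. Proof of Theorem 2

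We may assume $f\ne0$. The plan is to complete (2) to an invertible map of all $2N$ samples and to bound the resulting likelihood ratio.

Fix a client and drop its index. Put $U=X^t/\sqrt N$, $V=X^v/\sqrt N$, $a=U^\top U$ and $b=V^\top V$, so that $L=Vh(a)U^\top$. The matrix

$$O=\begin{pmatrix}(I+L^\top L)^{-1/2}&0\\0&(I+LL^\top)^{-1/2}\end{pmatrix}\begin{pmatrix}I&L^\top\\-L&I\end{pmatrix}$$

is orthogonal. Let $\Psi(U,V)=(U',V')$ be the two blocks of $O\binom UV$. Then $X^\circ=\sqrt NV'$.

Abbreviate $h=h(a)$, $g=I-f(a)$ and $\kappa=hah$. The identity $\varphi(YZ)Y=Y\varphi(ZY)$ gives $U'=UR_t$ and $V'=VR_v$, where

$$R_t=(I+hbha)^{-1/2}(I+hb),\qquad R_v=(I+\kappa b)^{-1/2}g .$$

The Gram matrices therefore transform by

$$\Phi(a,b)=(a',b')=(R_t^\top aR_t,\ R_v^\top bR_v),\qquad b'=g\,b(I+\kappa b)^{-1}g.$$

In particular, $\Phi(Q,Q)=(Q',\tilde Q)$, where $Q'=Q(I+f(Q))^2(I+f(Q)^2)^{-1}$ and $Q'+\tilde Q=2Q$.

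Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius norm. We extend these formulas to $(a,b)\in\mathbb S^2$ near $(Q,Q)$ by Cauchy integrals along fixed contours around $[0,1]$. At the center, the matrices $a$, $hbha$ and $\kappa b$ are symmetric with spectra in $[0,1]$. By a Neumann series, their resolvents on the contours stay bounded on a ball whose radius depends only on $f$. The same is true of $g^{-1}$ and $(I+hb)^{-1}$.

Differentiating a resolvent inserts the increment between two resolvents. Let $F$ be any of $h,\kappa,R_t^{\pm1},R_v^{\pm1},a',b'$. Its first two derivatives are then integrals, of bounded total mass, of products of bounded matrices with one and two increments respectively. On this ball,

$$\|F\|\le C,\qquad\|DF[e]\|_F\le C\|e\|_F,\qquad\|D^2F[e,e']\|_1\le C\|e\|_F\|e'\|_F.\tag{7}$$

We also have

$$a'+b'=a+b.\tag{8}$$

For positive definite $a,b$, this is the orthogonality of $O$ applied to $U=a^{1/2}$ and $V=b^{1/2}$. It extends to the ball by analyticity.

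Thus, in the coordinates $(a+b,b)$, the derivative $D\Phi$ is block triangular with diagonal blocks $I$ and $\mathcal T:e\mapsto Db'[(-e,e)]$. Put $\Gamma_0=(I+\kappa b)^{-1}g$ and $B=b\Gamma_0$. Direct differentiation gives

$$\mathcal T(e)=\Gamma_0^\top e\Gamma_0+Df[e]\,B+B^\top Df[e]+B^\top D\kappa[e]\,B,\tag{9}$$

where $Df$ and $D\kappa$ are derivatives with respect to $a$.

**Lemma 1** (Invertibility)**.** *There is an open ball $\mathbb B\subset\mathbb S^2$ about $(Q,Q)$, with radius in $(0,1)$ depending only on $f$, on which (7) and (8) hold, $\|\mathcal T^{-1}\|\le C$, and $\Phi$ is a diffeomorphism with $C$-Lipschitz inverse. Moreover, $\Phi(\mathbb B)$ contains the ball of radius $c$ about $(Q',\tilde Q)$.*

*Proof.* Work in an eigenbasis of $Q$, with eigenvalues $q_i$, and put $p_i=(1-f(q_i))/(1+f(q_i)^2)\ge c$. Write $\varphi_{ij}$ for the divided difference of $\varphi$ at $q_i,q_j$. At the center, (9) multiplies the entry $e_{ij}$ by

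$$p_ip_j(1+q_iq_j\kappa_{ij})+f_{ij}(q_ip_i+q_jp_j).$$

Here $f_{ij}\ge0$. Since $\kappa(q)=f(q)^2/q$,

$$q_iq_j\kappa_{ij}=q_j(f^2)_{ij}-f(q_j)^2\ge-f(1)^2 .$$

Every multiplier is therefore at least $c$, and $\|D\Phi(Q,Q)^{-1}\|\le C$. By (7), we can choose the radius so that $\|D\Phi(Q,Q)^{-1}D\Phi-I\|\le1/2$ on $\mathbb B$. The contraction proof of the inverse function theorem now gives all the claims. ∎

Define

$$\Omega=\{(U,V):(a,b)\in\mathbb B,\ \operatorname{tr}(a+b)<4\tau\},$$

and define $\Omega'$ in the same way with $\Phi(\mathbb B)$ in place of $\mathbb B$. Then $\Psi:\Omega\to\Omega'$ is a diffeomorphism. Its inverse recovers $(a,b)$ through $\Phi^{-1}$ and then multiplies by $R_t^{-1}$ and $R_v^{-1}$. Put $\zeta=\det R_t\det R_v$, which is positive on $\mathbb B$.

**Lemma 2** (Jacobian)**.** *On $\Omega$, we have $\big|\log|\det D\Psi|-N\log\zeta\big|\le C\tau^2$.*

*Proof.* For $e\in\mathbb S^2$, define

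$$\mathcal A_1(e)=\big(U\,DR_t[e]R_t^{-1},\ V\,DR_v[e]R_v^{-1}\big),$$

and let

$$\mathcal A_2(\dot U,\dot V)=\big(U^\top\dot U+\dot U^\top U,\ V^\top\dot V+\dot V^\top V\big).$$

By the product rule, $D\Psi$ is $I+\mathcal A_1\mathcal A_2$ followed by right multiplication by $(R_t,R_v)$. This multiplication has determinant $\zeta^N$. Likewise, $D\Phi$ is $I+\mathcal A_2\mathcal A_1$ followed by congruence by $(R_t,R_v)$, which has determinant $\zeta^{d+1}$ on $\mathbb S^2$. Sylvester's determinant identity yields

$$\det D\Psi=\zeta^{N-d-1}\det\mathcal T.\tag{10}$$

To cancel the dependence on $d$, put $\Gamma=(I+hb)\Gamma_0=\Gamma_0+hB$ and $\mathcal C(e)=\Gamma^\top e\Gamma$. Since $\det(I+hbha)=\det(I+\kappa b)$, we have $\det\Gamma=\zeta$. Hence $\det\mathcal C=\zeta^{d+1}$. Also $\|\mathcal C^{-1}\|\le C$.

Substituting $Df[e]=eh+a\,Dh[e]=he+Dh[e]\,a$ into (9) gives

$$\begin{aligned}(\mathcal T-\mathcal C)(e)={}&a\,Dh[e]B+B^\top Dh[e]\,a+B^\top(D\kappa[e]-heh)B\\&-(\Gamma_0-I)^\top ehB-B^\top he(\Gamma_0-I).\end{aligned}$$

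The matrices $a$, $B$ and $\Gamma_0-I=-(I+\kappa b)^{-1}(ha+\kappa b)$ have trace norm at most $C\tau$. Each term above is therefore a bounded map of $e$ followed by a map $Y\mapsto P_1YP_2$ with $\|P_i\|_1\le C\tau$. The latter map has trace norm $\|P_1\|_1\|P_2\|_1$. Thus $\|\mathcal T-\mathcal C\|_1\le C\tau^2$.

Applying $|\det(I+\mathcal Y)|\le e^{\|\mathcal Y\|_1}$ to $\mathcal C^{-1}\mathcal T$ and to $\mathcal T^{-1}\mathcal C$ gives $\big|\log|\det\mathcal T/\det\mathcal C|\big|\le C\tau^2$. Now use (10). ∎

Let $p$ be the density of $(U,V)$. Let $\tilde p$ be the density of two independent $N\times d$ matrices with independent rows $\mathcal N(0,Q'/N)$ and $\mathcal N(0,\tilde Q/N)$, respectively. On $\Omega$, put

$$\xi=\log\frac{p}{(\tilde p\circ\Psi)\,|\det D\Psi|},\qquad\nu=\|(a,b)-(Q,Q)\|_F.$$

**Lemma 3** (Likelihood ratio)**.** *On $\Omega$, we have $|\xi|\le C(N\nu^2+\tau^2)$.*

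*Proof.* Since $\det(Q'\tilde Q)=\zeta(Q,Q)^2(\det Q)^2$, Lemma 2 gives $|\xi-N\phi(a,b)|\le C\tau^2$, where

$$\phi=\tfrac12\operatorname{tr}\big[Q'^{-1}a'+\tilde Q^{-1}b'-Q^{-1}(a+b)\big]-\log\frac{\zeta}{\zeta(Q,Q)} .$$

Clearly $\phi(Q,Q)=0$. At the center, $R_v$ is symmetric and $\tilde Q=R_vQR_v$. Any first variation there satisfies

$$\tfrac12\operatorname{tr}(\tilde Q^{-1}\dot b')=\tfrac12\operatorname{tr}(Q^{-1}\dot b)+\operatorname{tr}(R_v^{-1}\dot R_v).$$

The last term is the variation of $\log\det R_v$. The same identity holds for $a'$ and $R_t$, so $D\phi(Q,Q)=0$.

By (8), the trace term in $\phi$ equals

$$\operatorname{tr}\Big[\frac{h}{(1-f)^2}(Q)\,b'\Big]-\operatorname{tr}\Big[\frac{h}{(1+f)^2}(Q)\,a'\Big].$$

The two functions of $Q$ here are bounded. Also,

$$D^2\log\det R[e,e]=\operatorname{tr}(R^{-1}D^2R[e,e])-\operatorname{tr}\big((R^{-1}DR[e])^2\big).$$

Hence (7) gives $|D^2\phi[e,e]|\le C\|e\|_F^2$ on $\mathbb B$. Taylor's theorem yields $|\phi|\le C\nu^2$. ∎

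*Proof of Theorem 2.* Suppose $Z$ has $N$ independent $\mathcal N(0,\Sigma)$ rows, with $\Sigma\preceq2Q$. Put $\omega=\min\{\|Z^\top Z/N-\Sigma\|_F,1\}$. Then

$$\mathbb E\omega^2\le\big((\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2\big)/N\le8\tau^2/N.$$

Where $\omega<1$, we have $\|Z\|\le\sqrt{3N}$. Thus $\omega$ is a $C/\sqrt N$-Lipschitz function of the underlying standard Gaussians, and Gaussian concentration [17] gives

$$\mathbb Ee^{cN\omega^2}\le e^{C\tau^2}.\tag{11}$$

Under either $p$ or $\tilde p$, the Frobenius norm of the pair of matrices is $\sqrt{2/N}$-Lipschitz and has mean at most $\sqrt{2\tau}$. It exceeds $2\sqrt\tau$ with probability at most $e^{-cN}$. Together with (11) and Lemma 1, this shows that $p(\Omega)$ and $\tilde p(\Omega')$ are at least $1-e^{C\tau^2-cN}$.

Let $P_0$ be the image under $\Psi$ of $p$ restricted to $\Omega$. Let $\tilde P_0$ be $\tilde p$ restricted to $\Omega'$. Regarding $\xi$ as a function on $\Omega'$, we have $dP_0/d\tilde P_0=e^\xi$. Lemma 1 gives both $\nu\le1$ and $\nu\le C\|(a',b')-(Q',\tilde Q)\|_F$. By Lemma 3 and (11), there is $\eta>0$ depending only on $f$ such that

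$$\int e^{\eta|\xi|}dP_0\le e^{C\tau^2},\qquad\int e^{\eta|\xi|}d\tilde P_0\le e^{C\tau^2}.$$

Given the features, $O$ maps the noise vector to another $\mathcal N(0,\sigma^2I_{2N})$ vector. Therefore $y^\circ=X^\circ\theta_m+\epsilon^\circ$, where $\epsilon^\circ\sim\mathcal N(0,\sigma^2I_N)$ is independent of the features. Appending the labels, or any independent randomness, leaves the likelihood ratio unchanged.

Take products over the clients, keeping the names $P_0$ and $\tilde P_0$. Hölder's inequality gives

$$P_0(E)\le\tilde P_0(E)^{\frac\eta{1+\eta}}\Big(\int e^{\eta\sum_m\xi_m}dP_0\Big)^{\frac1{1+\eta}}\le e^{C\tau^2M}\tilde P_0(E)^{\frac\eta{1+\eta}}.$$

The same bound holds with the measures exchanged. Finally, both $P(E)-P_0(E)$ and $\tilde P(E)-\tilde P_0(E)$ lie in $[0,Me^{C\tau^2-cN}]$. ∎

### D. Proofs of Proposition 1 and Theorem 3

For weights $w_1,w_2$, define

$$\Delta(w_1,w_2)=\sup_{\mathbb E_m\|\theta_m\|^2\le1}\|\theta[w_1]-\theta[w_2]\|_{\bar Q},$$

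$$\bar\Delta(w_1,w_2)=\sup_{\max_m\|\theta_m\|\le1}\|\bar\theta[w_1]-\theta[w_2]\|_{\bar Q}.$$

Comparing the objective with its value at zero shows that $\|\theta[w]\|_{\bar Q}^2\le C\,\mathbb E_m\|\theta_m\|^2$. Under Assumption 3, we have $\rho/\beta\le\rho_m\le\beta\rho$, so the same bound holds for $\bar\theta[w]$.

**Lemma 4** (Only ratios of weights matter)**.** *For every weight $w$, we have $\Delta(w_1w,w_2w)\asymp\Delta(w_1,w_2)$. Under Assumption 3, the same holds for $\bar\Delta$.*

*Proof.* Fix admissible parameters. Let $v=\theta[w_1w]$ in the first case and $v=\bar\theta[w_1w]$ in the second. Define new parameters

$$\theta_m'=v+w(Q_m)(\theta_m-v).$$

Since $|1-w(q)|\le Cq$, we have $\|\theta_m'\|\le C(\|\theta_m\|+\|v\|_{Q_m})$. The new parameters are thus admissible up to a constant factor. In the second case, this uses $Q_m\preceq\beta\bar Q$.

Mark solutions for the new parameters with a prime. The first order condition for $v$ says that $v=\theta'[w_1]$, or $v=\bar\theta'[w_1]$ in the second case. Moreover,

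$$\mathbb E_m[Q_mw_2(Q_m)]\,(\theta'[w_2]-v)=\mathbb E_m[Q_m(w_2w)(Q_m)]\,(\theta[w_2w]-v).$$

Both matrices are comparable to $\bar Q$, so $\|\theta[w_2w]-v\|_{\bar Q}\le C\|\theta'[w_2]-v\|_{\bar Q}$. This gives one inequality. The other follows by using $1/w$. ∎

The last part of the next lemma is a weighted variant of the square root inequality for commutators; compare [18].

**Lemma 5** (Separation of targets)**.** *We always have $\Delta(w_1,w_2)^2\le C\mathbb H$. Let $s$ be increasing. If $1-w_1/w_2=s$, then $\Delta(w_1,w_2)^2\ge c\mathbb H$. If $1-w_1/w_2=s^2$, then $\Delta(w_1,w_2)^2\ge c\mathbb H^2$.*

*Proof.* By Lemma 4, it suffices to study $\Delta(w,1)$ with $w=w_1/w_2$. Equip $(\mathbb R^d)^M$ with the inner product $\mathbb E_m\langle u_m,v_m\rangle$, and let $K=\bigoplus_mQ_m$. The map $J\theta=(Q_m^{1/2}\theta)_m$ satisfies $\|J\theta\|=\|\theta\|_{\bar Q}$. Let $\Pi$ be the orthogonal projection onto its range.

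For $z=K^{1/2}(\theta_m)_m$, the normal equations read $\Pi w(K)(z-J\theta[w])=0$. Hence

$$\Pi w(K)\Pi\,J(\theta[w]-\theta[1])=\Pi w(K)\Pi^\perp z .$$

It follows that $\Delta(w,1)\asymp\chi(w)$, where

$$\chi(\varphi)=\|\Pi\varphi(K)\Pi^\perp K^{1/2}\|.$$

Note that $\chi(w)=\chi(1-w)$. Since $\Pi KJ\theta=JA\theta$, taking adjoints gives $\chi(\mathrm{id})^2=\mathbb H$.

Let $s$ be increasing, scaled so that $s(1)=1$. Relative to $\Pi$ and $\Pi^\perp$, write

$$S=s(K)=\begin{pmatrix}S_1&S_2\\S_2^\top&S_3\end{pmatrix},\qquad Y=S_2S_3^{1/2}.$$

Since $cK\preceq S\preceq CK$, we have $\chi(\varphi)\asymp\|\Pi\varphi(K)\Pi^\perp S_3^{1/2}\|$. In particular, $\chi(s)\asymp\|Y\|$.

For complex $t\notin[0,1]$, block inversion gives

$$\Pi(t-S)^{-1}\Pi^\perp S_3^{1/2}=\Pi(t-S)^{-1}\Pi\,Y(t-S_3)^{-1}.$$

Cauchy's formula for $\varphi\circ s^{-1}$ then gives $\chi(\varphi)\le C\chi(s)$ for every analytic $\varphi$. Taking $s=\mathrm{id}$ proves the first claim. Taking $\varphi=\mathrm{id}$ proves the second.

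For the third, observe that $\chi(s^2)\asymp\|S_1Y+YS_3\|$. From $S^2\preceq S$ we get $S_2^\top S_2\preceq S_3$, so $Y^\top Y\preceq S_3^2$. The square root is operator monotone, so $(Y^\top Y)^{1/2}\preceq S_3$. If $u,v$ are top left and right singular vectors of $Y$, then

$$u^\top(S_1Y+YS_3)v=\|Y\|\,(u^\top S_1u+v^\top S_3v)\ge\|Y\|^2 .$$

Thus $\chi(s^2)\ge c\chi(s)^2\ge c\mathbb H$. ∎

*Proof of Proposition 1.* We have $\mathcal G\asymp\Delta((1-f)^2,1)^2$ and $\mathcal B\asymp\Delta(\psi,(1-f)^2)^2$. Apply Lemma 5 with $s=2f-f^2$ for $\mathcal G$ and with $s=f/\sqrt{1+f^2}$ for $\mathcal B$. ∎

*Proof of Theorem 3.* Choose parameters attaining $\mathcal B$. If $\mathcal E(\hat\theta)\le\mathcal B/4$, the triangle inequality gives $\|\hat\theta-\theta[\psi]\|_W^2\ge\mathcal B/4$. The optimum of the deformed conventional problem is $\theta[\psi]$, and $\mathbb E_m\tilde Q_m\succeq W/2$. Hence $\tilde{\mathcal E}(\hat\theta)\ge\mathcal B/8$. Apply (6). ∎

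### E. Proofs of Theorem 1 and Corollary 1

We analyze the minimum norm solution under $\tilde P$, using the head and tail decomposition of [10], [11], and transfer the conclusions by Theorem 2.

Work in an eigenbasis of $\bar Q$. Split the stacked $n\times d$ design as $X=[H,T]$, where $H$ has $k$ columns. Write $H=Z\Lambda^{1/2}$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Since $cQ_m\preceq\tilde Q_m\preceq Q_m$, the row covariances of $Z$ are at most $\beta I$, and their average lies between $cI$ and $I$.

We use two standard bounds. Each follows from Bernstein's inequality for a Gaussian quadratic form and a $1/4$-net of the unit sphere [17].

- **(F1)** Let $z_1,\dots,z_n\in\mathbb R^j$ be independent centered Gaussian vectors with covariance norms at most $C$. For $0<t\le1$, we have $\|n^{-1}\sum_i(z_iz_i^\top-\mathbb Ez_iz_i^\top)\|\le t$ except with probability $2\cdot9^je^{-ct^2n}$.
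- **(F2)** Except with probability $2e^{-n}$, we have $\|TT^\top-\mathbb ETT^\top\|\le C\lambda_{k+1}(\sqrt{nr_k}+n)$.

For (F2), note that $T^\top u$ is Gaussian for each unit vector $u$. Its covariance has norm at most $\beta\lambda_{k+1}$ and trace at most $\beta\lambda_{k+1}r_k$.

**Lemma 6** (Necessity of the spectral condition)**.** *If (4) fails, no rule is benign.*

*Proof.* Fix a small constant $\varepsilon_0>0$. If $r_{\lceil\varepsilon n\rceil}/n\to\infty$ for all $\varepsilon\in(0,\varepsilon_0)$, a diagonal argument gives (4). Hence $r_k=O(n)$ along a subsequence, where $k=\lceil\varepsilon n\rceil$ for some such $\varepsilon$. Constants below may depend on $\varepsilon$ and on this subsequence.

By (F1) and (F2), except with probability $O(e^{-cn})$,

$$cnI\preceq Z^\top Z\preceq CnI,\qquad\|T\|^2\le Cn\lambda_{k+1}.$$

On this event, $H^\top H\succeq cn\lambda_kI$, and therefore

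$$H^\top(XX^\top)^{-1}H\succeq H^\top(HH^\top+\|T\|^2I)^{-1}H\succeq cI.$$

The first $k$ coordinates of $\bar Q^{1/2}\hat\theta_0$ are $G^\top y$, where $G=(XX^\top)^{-1}H\Lambda^{1/2}$. The matrix $Z^\top G$ is similar to $H^\top(XX^\top)^{-1}H$. By Cauchy–Binet and Cauchy–Schwarz,

$$\det(G^\top G)\ge\frac{\det(Z^\top G)^2}{\det(Z^\top Z)}\ge(c/n)^k.$$

Given $X$, the vector $G^\top y$ is Gaussian with covariance $\sigma^2G^\top G$. Its density is thus at most $(Cn)^{k/2}$. A ball of radius $t$ in $\mathbb R^k$ has volume at most $(2\pi et^2/k)^{k/2}$. For a small constant $t>0$, it follows that

$$\tilde P\big(\|\hat\theta_0-\theta_0^*\|_{\bar Q}\le t\big)=O(e^{-cn}).$$

By Theorem 2, the $P$-probability of this event tends to zero along the subsequence. ∎

**Lemma 7** (Limit of the minimum norm solution)**.** *If (4) holds and $\max_m\|\theta_m\|\le1$, then $\|\hat\theta_0-\bar\theta[\psi]\|_{\bar Q}\to0$ in $P$-probability.*

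*Proof.* Take $k$ from (4). Since $0\le\sum_{i>k}\lambda_i-\rho\le n\lambda_{k+1}$, we have $n\lambda_{k+1}=o(\rho)$.

We first identify $TT^\top$. By eigenvalue interlacing, the trace of the tail block of $\tilde Q_m$ is within $\beta n\lambda_{k+1}$ of $\sum_{i>n}\mu_i(\tilde Q_m)$. Also,

$$\min_{\mu_i(Q_m)\le q\le1}q\psi(q)\le\mu_i(\tilde Q_m)\le\mu_i(Q_m).$$

For $i>n$, we have $\mu_i(Q_m)\le\tau/n$. Since $\psi$ is positive and continuous with $\psi(0)=1$, the left side is then $(1-o(1))\mu_i(Q_m)$. The tail trace is therefore $\rho_m+o(\rho)$, uniformly in $m$. By (F2), except with probability $2e^{-n}$,

$$\big\|\rho(TT^\top)^{-1}-\operatorname{diag}\big((\rho/\rho_m)I_N\big)\big\|=o(1).\tag{12}$$

Eliminating the tail coordinates shows that the head $\hat u$ of $\hat\theta_0$ minimizes

$$\hat F(u)=\frac\rho n\Big(\|u\|^2+(y-Hu)^\top(TT^\top)^{-1}(y-Hu)\Big),$$

and that $\hat F(\hat u)=\rho\|\hat\theta_0\|^2/n$. The vector $\bar\theta=\bar\theta[\psi]$ minimizes

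$$F(\theta)=\frac\rho n\|\theta\|^2+\mathbb E_m\Big[\frac\rho{\rho_m}\big(\|\theta-\theta_m\|^2_{\tilde Q_m}+\sigma^2\big)\Big].$$

Fix a small $t>0$. Apply (F1) to the rows of $[Z,y]$, each multiplied by the corresponding $\sqrt{\rho/\rho_m}$, and use (12). For large $n$, except with probability $O(e^{-ct^2n})$,

$$|\hat F(u)-F(u,0)|\le Ct(1+\|u\|_\Lambda^2)\quad\text{for all }u.\tag{13}$$

Since $\hat F(0)$ and $F(0)$ are bounded, both $\|\hat\theta_0\|^2$ and $\|\bar\theta\|^2$ are at most $Cn/\rho$. The tails of both vectors thus have squared $\bar Q$-norm at most $Cn\lambda_{k+1}/\rho=o(1)$. As $\|\bar\theta\|_{\bar Q}\le C$, the head $\bar u$ of $\bar\theta$ satisfies $F(\bar u,0)\le F(\bar\theta)+o(1)$.

Strong convexity, the inequality $\hat F(\hat u)\le\hat F(\bar u)$, and (13) now give

$$c\|(\hat u,0)-\bar\theta\|^2_{\bar Q}\le F(\hat u,0)-F(\bar\theta)\le Ct(1+\|\hat u\|^2_\Lambda)+o(1).$$

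For small $t$, the term in $\|\hat u\|_\Lambda^2$ can be absorbed into the left side. Hence $\|\hat\theta_0-\bar\theta\|^2_{\bar Q}\le Ct+o(1)$, except with $\tilde P$-probability $O(e^{-ct^2n})$. Apply Theorem 2 and then let $t\to0$. ∎

*Proof of Theorem 1.* By Lemmas 6 and 7, the rule $f$ is benign if and only if (4) holds and $\bar\Delta(\psi,(1-f)^2)\to0$. Dividing both weights by $\psi$ and using Lemma 4 turns the second condition into $\bar\Delta(1,1+f^2)\to0$. This proves (c).

Let $\Delta_\infty$ be defined like $\Delta$, but with the constraint $\max_m\|\theta_m\|\le1$. Assumption 3 gives

$$\|\theta[w]\|_{\bar Q}\le C\,\mathbb E_m\|\bar Q^{-1/2}Q_mw(Q_m)\theta_m\|\le C\,\mathbb E_m\|\theta_m\|.$$

Splitting the parameters according to whether $\|\theta_m\|\le R$ yields $\Delta_\infty\le\Delta\le R\Delta_\infty+C/R$ for every $R>0$. Thus $\Delta$ and $\Delta_\infty$ vanish together.

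Now suppose that a rule $f_1$ is benign. By (c) and the triangle inequality,

$$f_2\text{ is benign}\iff\Delta(1+f_1^2,1+f_2^2)\to0.\tag{14}$$

Consider either of two cases: $f_1=0\ne f_2$, or $f_i(q)=\alpha_iq$ with $\alpha_1<\alpha_2$. In each,

$$1-\frac{1+f_1^2}{1+f_2^2}=s^2,$$

with $s=f_2/\sqrt{1+f_2^2}$ in the first case and $s(q)=q\sqrt{(\alpha_2^2-\alpha_1^2)/(1+\alpha_2^2q^2)}$ in the second. Both functions are increasing. By Lemma 5, if both rules are benign, then $\mathbb H\to0$.

Conversely, if $\mathbb H\to0$ and one rule is benign, Lemma 5 and (14) show that all rules are benign. Together with Proposition 1, this proves (b) and the equivalence in (a).

Finally, if conventional FL is benign, then (4) holds and $\bar\Delta(1,1)\to0$. Lemma 4 gives $\bar\Delta(\psi,\psi)\to0$, and Lemma 7 gives the limit in (a). ∎

*Proof of Corollary 1.* The function $f^\sharp=\tan(\frac12\arcsin u)$ is an adaptation rule, and $2f^\sharp/(1+(f^\sharp)^2)=u$. Its weight (3) is therefore $1-u=(1-f)^2$ on $[0,1]$. By Theorem 1(a), the solution trained with $f^\sharp$ approaches $\theta[(1-f)^2]=\theta_0^*$. ∎

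## IV. Conclusions

Training personalized FL to zero loss replaces the client matrices $W_m$ by $W_m(I+f(Q_m)^2)^{-1}$. Under bounded heterogeneity, a federation that is benign without personalization remains benign if and only if meta learning offers no asymptotic gain. Otherwise the interpolating base model may still improve on fine-tuning, but in the worst case it stays a positive distance from the optimum. An explicit change to the adaptation rule used in training removes this bias.

The analysis is for Gaussian linear clients. The asymptotic statements require bounded covariance traces and $N\gg\log M$. We do not treat a fixed number of samples per client or models that learn their features.
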